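# Greedy Modality Selection Beyond Cross-Entropy via Approximate Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Modality selection seeks a small set of inputs that reduces the optimal expected loss as much as possible. For cross-entropy and conditionally independent modalities, this utility is submodular, and greedy selection attains $1-1/e$ of the optimum. We ask which other losses admit such a guarantee. For binary labels we answer the question for every loss. Up to absolute constants, the worst-case ratio of greedy selection equals a parameter measuring how nearly convex the loss of the Bayes prediction is in the logit. Convexity gives a ratio of at least $0.39$, while every bounded loss has ratio zero. We also determine exactly which binary losses make the utility submodular. Last, we extend the characterization of the greedy ratio to any number of classes under a monotonicity condition.

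## 1 Introduction

A multimodal learner can often afford only a few of its available inputs. Cheng et al. [2022] measure the utility of a set of modalities by the reduction in optimal expected loss that it provides, and they select modalities greedily. Their utility is defined for an arbitrary loss. Their guarantee is proved for cross-entropy, where the utility is a mutual information and conditional independence implies diminishing returns.

Classifiers are also trained and evaluated with exponential, hinge, Brier and noise-robust losses. This raises a question: *for which losses does conditional independence make greedy selection approximately optimal?* Submodularity is known to fail for the Brier loss [Chen and Waggoner, 2016]. That does not settle the question, since greedy selection can succeed without submodularity.

We show that the answer is governed by the loss of the Bayes prediction, viewed as a function of the logit. Conditionally independent evidence adds in the logit scale. If the loss is nearly flat at one logit and falls steeply further on, then many individually useless modalities can be valuable together. For binary labels, this turns out to be the only obstruction. Our contributions are the following:

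- Characterize the binary losses whose utility is always submodular, and compute the exact diminishing-returns constant of every binary loss.
- Determine the worst-case greedy ratio of every binary loss up to absolute constants, and show that polynomially many approximate evaluations within the budget cannot improve its order.
- Extend the characterization to multi-class losses under a monotonicity condition.

## 2 Preliminaries

We first fix the setting, and then recall what we need about greedy maximization and Bayes risks.

### 2.1 Notation and Setup

Let $V=\{X_1,\dots,X_k\}$ be finite-valued modalities and $Y$ a label, binary except where stated. A loss is any function $\ell(y,a)\in[0,\infty)$ of a label and a prediction. Following Cheng et al. [2022], the utility of $S\subseteq V$ is
$$f(S)=\inf_a \mathbb E\,\ell(Y,a)-\inf_h \mathbb E\,\ell(Y,h(S)),$$
where $h$ ranges over all predictors. We write $f(S\mid A)=f(A\cup S)-f(A)$, and we exclude trivial losses, for which $f$ always vanishes.

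**Assumption 1** (Cheng et al., 2022). $I(S;S'\mid Y)\le\epsilon$ for all disjoint $S,S'\subseteq V$.

Except in Proposition 6, an *instance* is a distribution satisfying Assumption 1 with $\epsilon=0$.

### 2.2 Submodular Optimization

Given a budget $q$, greedy selection starts from $S_0=\emptyset$ and repeatedly adds a modality of largest marginal gain, ending with $S_q$. Let $\mathrm{OPT}=\max_{|S|\le q}f(S)$. The *greedy ratio* $\rho(\ell)$ is the infimum of $f(S_q)/\mathrm{OPT}$ over all instances and budgets with $\mathrm{OPT}>0$. In particular, the infimum ranges over class priors.

Extending Nemhauser et al. [1978], Das and Kempe [2011] showed that a monotone $f$ with $f(\emptyset)=0$ and
$$\lambda f(S\mid A)\le\sum_{X_i\in S}f(X_i\mid A)\quad\text{for all disjoint }A,S\tag{1}$$
satisfies $f(S_q)\ge(1-e^{-\lambda})\mathrm{OPT}$.

### 2.3 Losses in the Logit Scale

The Bayes risk is $\Phi(x_0,x_1)=\inf_a\{x_0\ell(0,a)+x_1\ell(1,a)\}$ for $x_0,x_1\ge0$. It is continuous, concave, nondecreasing and homogeneous of degree one. Subtracting a constant from each $\ell(y,\cdot)$ leaves $f$ unchanged, so we normalize $\Phi(1,0)=\Phi(0,1)=0$.

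Let $\ell_1(z)$ be the right derivative of $\Phi(1,\cdot)$ at $e^z$. It decreases to zero, so $\ell_1(z)=\nu((z,\infty))$ for a locally finite measure $\nu$. Integration gives the representation of Schervish [1989]:
$$\Phi(x_0,x_1)=\int\min(x_1,e^ux_0)\,\nu(du).\tag{2}$$
Put $\ell_0(z)=\int_{u\le z}e^u\nu(du)$. Call $z$ *regular* if $\ell_1$ is differentiable there, as it is almost everywhere. At a regular point, set
$$g_1(z)=-\ell_1'(z),\qquad g_0(z)=\ell_0'(z)=e^zg_1(z).$$
At such a point, $\ell_y(z)$ is the loss that a Bayes prediction for logit $z$ incurs on label $y$. For cross-entropy, $\ell_1(z)=\log(1+e^{-z})$.

## 3 Modality Selection

Section 3.1 treats diminishing returns, and Section 3.2 contains the main theorem. Sections 3.3 and 3.4 treat multiple classes and importance scores. Proofs are in the appendix.

### 3.1 Utility Function

For a probability $p$ with regular logit $z$, let
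$$\kappa(p)=p\,g_1(z)=(1-p)\,g_0(z).$$
For smooth risks, $\kappa(p)=-p^2(1-p)^2\frac{d^2}{dp^2}\Phi(1-p,p)$. Let $\hat\kappa$ be the least concave majorant of $\kappa$ on $(0,1)$, possibly infinite.

**Definition 1.** If $\ell_1$ is locally Lipschitz, $\beta(\ell)$ is the infimum of $\kappa/\hat\kappa$ over regular points. Otherwise $\beta(\ell)=0$.

**Theorem 1.** *The largest $b\in[0,1]$ such that*
$$f(X_i\mid A)\ge b\,f(X_i\mid A')\qquad(A\subseteq A'\subseteq V\setminus\{X_i\})$$
*holds on every instance is $\beta(\ell)$. In particular, the utility is always submodular if and only if $\ell_1$ is continuously differentiable and $\kappa$ is concave.*

Cross-entropy has $\kappa(p)=p(1-p)$, which recovers the result of Krause and Guestrin [2005] for binary labels.

### 3.2 Modality Selection via Approximate Convexity

Greedy selection needs less than $\beta>0$. The relevant quantity compares the slope of a tangent with the slopes of the chords leading downhill from it.

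**Definition 2.** $\gamma(\ell)$ is the largest $\gamma\in[0,1]$ such that, for every regular $z$ and every $h>0$,
$$\gamma\,[\ell_1(z)-\ell_1(z+h)]\le h\,g_1(z),\qquad \gamma\,[\ell_0(z)-\ell_0(z-h)]\le h\,g_0(z).$$

If $\ell_0$ and $\ell_1$ are convex, then $\gamma=1$.

**Proposition 2.** *Every instance satisfies (1) with $\lambda=\max\{\beta,\gamma/120\}$.*

**Theorem 3.** *For every binary loss,*
$$1-e^{-\gamma(\ell)/120}\ \le\ \rho(\ell)\ \le\ 20\,\gamma(\ell).$$

Thus greedy selection has a constant-factor guarantee exactly when $\gamma>0$. No smoothness of the loss, and no bound on likelihood ratios, is assumed. Many familiar losses fall into one of two cases.

**Corollary 4.** *If $\ell_0$ and $\ell_1$ are convex, then $\rho\ge1-e^{-1/2}>0.39$. If either is bounded, and in particular if $\ell$ is bounded, then $\rho=0$.*

**Comparison to previous results.** The guarantees of Krause and Guestrin [2005] and Cheng et al. [2022] concern cross-entropy. Chen and Waggoner [2016, Proposition 5.3.1] show that the quadratic score can violate submodularity. Corollary 4 shows that this score, like every bounded loss, permits no constant greedy ratio at all.

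The obstruction persists for other search procedures. A *$\tau$-accurate query* specifies $A$ with $|A|<q$ and $X_i\notin A$. It returns $f(X_i\mid A)$ up to an adversarial factor in $[1-\tau,1+\tau]$.

**Proposition 5.** *Fix $\tau\in(0,1)$. A randomized algorithm that accesses the modalities only through $\mathrm{poly}(k)$ such queries has worst-case expected ratio at most $20\gamma$.*

For greedy selection, these errors only multiply $\lambda$ by $(1-\tau)/(1+\tau)$. It is therefore optimal in this model up to a factor independent of the loss.

The positive result also survives approximate conditional independence. Let $\omega(t)=\Phi(1,t)+\Phi(t,1)$, which tends to zero with $t$.

**Proposition 6.** *Under Assumption 1, with $\lambda$ as in Proposition 2,*
$$f(S_q)\ge(1-e^{-\lambda})\,\mathrm{OPT}-2q\,\omega(\sqrt\epsilon).$$

For cross-entropy itself, the error $q\epsilon$ of Cheng et al. [2022] is sharper.

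### 3.3 Multiple Classes

With $m$ classes, let $\Phi(x)=\inf_a\sum_yx_y\ell(y,a)$. A positive vector $x$ and a nonempty proper subset $T$ of the classes define a binary Bayes risk
$$\Phi_{x,T}(t_0,t_1)=\Phi(t_1x_T,\,t_0x_{T^c}).$$
Define $\gamma(\ell)$ as the infimum of $\gamma$ over the nontrivial restrictions of this form.

**Assumption 2.** $\Phi$ is differentiable on the open orthant, and $\partial_y\Phi$ is nondecreasing in $x_{y'}$ for $y'\ne y$.

In words, giving more weight to a rival class never lowers the loss on the true class.

**Theorem 7.** *Every $m$-class loss satisfies $\rho\le20\gamma$. Under Assumption 2, also $\rho\ge1-\exp(-\gamma/(3000m^4))$.*

**Corollary 8.** *Every bounded $m$-class loss has $\rho=0$. If $\Phi$ is differentiable and each $\partial_y\Phi(e^{z_1},\dots,e^{z_m})$ is convex in $z$, then $\rho=\Omega(m^{-4})$.*

### 3.4 Modality Importance

The Marginal Contribution Feature Importance (MCI) of $X_i$ is $\max_Sf(X_i\mid S)$ [Catav et al., 2021]. Cheng et al. [2022] observe that, for cross-entropy and $\epsilon=0$, it equals $f(X_i)$. Theorem 1 determines how far this shortcut extends.

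**Corollary 9.** *For a binary loss, the best constant $C$ such that the MCI of $X_i$ is always at most $Cf(X_i)$ is $1/\beta$. No finite constant exists if $\beta=0$.*

## 4 Examples

**A transition at cross-entropy.** The $\alpha$-loss [Sypherd et al., 2022] is $\frac{\alpha}{\alpha-1}(1-\hat p_y^{\,1-1/\alpha})$. At $\alpha=1$ it is cross-entropy, and at $\alpha=1/2$ it is the exponential loss. For $\alpha>1$ it is the noise-robust loss of Zhang and Sabuncu [2018].

Its Bayes prediction is $\hat p_1=1/(1+e^{-\alpha z})$. Differentiating gives
$$\kappa=\alpha N_{-\alpha}^{\alpha}N_\alpha^{1-\alpha},\qquad N_t(p)=(p^t+(1-p)^t)^{1/t}.$$
For $0<\alpha\le1$, this is a multiple of a weighted geometric mean of concave functions. Hence the utility is submodular and $\rho\ge1-1/e$. For every $\alpha>1$ the loss is bounded, so $\rho=0$.

**Zero-one, hinge and Brier losses.** All three have bounded $\ell_y$, so $\rho=0$. For the Brier loss our bad instances have imbalanced classes. Taking $h=-z$ in (6) below bounds the ratio at prior $p\to0$ by $O(p\log(1/p))$.

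**A guarantee without diminishing returns.** Let $\nu$ have density $(1+e^z)^{-1}(1+|z|)^{-1/2}$, so that $g_0(z)=g_1(-z)$. The first factor is decreasing. The average of the second over $[z,z+h]$ is at most four times its value at $z$. Thus $\gamma\ge1/4$. However, $\kappa(p)/p\to0$ as $p\to0$, so $\beta=0$.

## 5 Related Work

**Value of Information.** Chen and Waggoner [2016] relate substitutability of signals to submodular selection. Shah et al. [2026] study the interaction of two conditionally independent signals in finite-action problems. Our hard instances build on the observation of Radner and Stiglitz [1984] that a little information can have zero marginal value. The expression $\kappa$ appears as a flow cost in sequential sampling [Morris and Strack, 2019]. We know of no earlier classification of losses by their greedy ratio.

**Submodular Optimization.** Elenberg et al. [2018] derive (1) for parametric models from restricted strong convexity and smoothness. Their constant depends on the data, whereas ours depends only on the loss. Proposition 5 uses the standard device of a hidden random set, as in Svitkina and Fleischer [2011].

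**Loss Functions.** Reid and Williamson [2010] characterize convexity of proper losses under a link function. Definition 2 resembles weak quasi-convexity [Hardt et al., 2018], and it amounts to a pair of one-sided $A_1$ weight conditions [Sawyer, 1986]. Our proofs borrow clipped likelihood ratios from robust testing [Huber, 1965], and two-point interpolation from the lattice proof of the Stone–Weierstrass theorem.

## 6 Conclusion

Under conditional independence, a binary loss admits a constant greedy ratio precisely when it is approximately convex in the logit. Exact submodularity corresponds to concavity of $\kappa$. We have not optimized the constants or the dependence on $m$, and we do not classify multi-class losses that violate Assumption 2.

## References

- A. Catav et al. Marginal contribution feature importance: an axiomatic approach for explaining data. ICML, 2021.
- Y. Chen and B. Waggoner. Informational substitutes. FOCS, 2016. arXiv:1703.08636.
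- R. Cheng, G. Balasubramaniam, Y. He, Y.-H. H. Tsai and H. Zhao. Greedy modality selection via approximate submodular maximization. UAI, 2022.
- A. Das and D. Kempe. Submodular meets spectral. ICML, 2011.
- E. Elenberg, R. Khanna, A. Dimakis and S. Negahban. Restricted strong convexity implies weak submodularity. *Ann. Statist.*, 2018.
- M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.
- P. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.
- A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. UAI, 2005.
- S. Morris and P. Strack. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.
- G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
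- R. Radner and J. Stiglitz. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, 1984.
- M. Reid and R. Williamson. Composite binary losses. *JMLR*, 2010.
- E. Sawyer. Weighted inequalities for the one-sided Hardy–Littlewood maximal functions. *Trans. AMS*, 1986.
- M. Schervish. A general method for comparing probability assessors. *Ann. Statist.*, 1989.
- N. Shah, S. Mandal and A. Azhar. All substitution is local. arXiv:2604.01443, 2026.
- Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
- T. Sypherd et al. A tunable loss function for robust classification. *IEEE Trans. Inf. Theory*, 2022.
- Z. Zhang and M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. NeurIPS, 2018.

## A Preliminary for Missing Proofs

Write $\pi$ for the prior and $z=\log(\pi_1/\pi_0)$. Let $P_y$ and $\mathbb E_y$ denote probability and expectation given $Y=y$. The log-likelihood ratio $L_S=\log(P_1/P_0)$ of $S$ is the sum of the individual ratios $L_i$.

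We use two reductions when proving inequalities between marginal gains. By continuity, all probabilities may be assumed positive. Also, conditioning on the value of $A$ changes only the prior, so it suffices to treat $A=\emptyset$ for every prior.

Define measures on $[0,\infty)$ by
$$\mu_1([0,s])=\pi_1\nu((z,z+s]),\qquad \mu_0([0,s])=\pi_0\int_{[z-s,z]}e^u\,\nu(du),$$
and let $F_y(h)=\int(1-e^{s-h})^+\mu_y(ds)$. A *$\delta$-bit* is a modality $X\in\{\pm1\}$ with log-likelihood ratio $\delta X$.

**Lemma A.1.** *We have*
$$f(S)=\mathbb E_1F_1(L_S^+)+\mathbb E_0F_0(L_S^-).\tag{3}$$
*If $z$ is regular and $j$ is fixed, a set of $j$ $\delta$-bits has utility $j\kappa(\pi_1)\delta^2/2+o(\delta^2)$ as $\delta\to0$.*

*Proof.* Let
$$B(w_0,w_1)=w_0\pi_0\ell_0(z)+w_1\pi_1\ell_1(z)-\Phi(w_0\pi_0,w_1\pi_1).$$
Splitting (2) at $u=z$ gives $B(e^{-h},1)=F_1(h)$ and $B(1,e^{-h})=F_0(h)$. In particular $B(1,1)=0$, so $f(S)=\sum_xB(P_0(x),P_1(x))$. Homogeneity gives (3).

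At a regular point, $\mu_y([0,s])=\kappa s+o(s)$. Hence
$$F_y(h)=\int_0^he^{s-h}\mu_y([0,s])\,ds=\kappa h^2/2+o(h^2).$$
Under either label, the law of the $j$ bits tends to the uniform law. The second claim follows from (3). ∎

Call a pair $(G_0,G_1)$ of nondecreasing functions on $[0,\infty)$ *admissible* if:

- both agree on $[0,1]$ with a concave function $G$ satisfying $G(0)=0$;
- each $R_y(t)=G_y(1+t)-G(1)$ is concave for $t\ge0$ and at most $G(1)t$.

For such a pair, let
$$J(S)=\sum_x|P_1(x)-P_0(x)|\,\big(G_1(L_S^+(x))+G_0(L_S^-(x))\big).$$
This is the right side of (3) with $F_y(h)$ replaced by $(1-e^{-h})G_y(h)$.

**Lemma A.2.** *For an admissible pair, $J(S)\le5\sum_{X_i\in S}J(X_i)$.*

*Proof.* Put $\chi(t)=\operatorname{sign}(t)\,G(|t|\wedge1)$. Then $J=U+W_0+W_1$, where
$$U(S)=\mathbb E_1\chi(L_S)-\mathbb E_0\chi(L_S),\qquad W_1(S)=\sum_x(P_1-P_0)\,R_1((L_S-1)^+),$$
and $W_0$ is defined symmetrically.

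We have $|\chi(r+t)-\chi(r)|\le2|\chi(t)|$. If $r$ and $r+t$ have the same sign, this follows from subadditivity of $G(\cdot\wedge1)$. Otherwise it follows from $|r|,|r+t|\le|t|$. Now switch the modalities from $P_0$ to $P_1$ one at a time. With $r=L_S-L_i$, the $i$th switch changes the mean of $\chi(L_S)$ by
$$\mathbb E_r\sum_{x_i}(P_1-P_0)(x_i)\,[\chi(r+L_i)-\chi(r)]\le2U(X_i).$$
Thus $U(S)\le2\sum_iU(X_i)$.

Next, let $\bar L_i$ be $L_i$ clipped to $[-1,1]$, and put $\bar L=\sum_i\bar L_i$ and $d_i=\mathbb E_1\bar L_i-\mathbb E_0\bar L_i$. Since $\bar L_i\le e^{L_i}-1$, we have $\mathbb E_0\bar L_i\le0$ and so $\mathbb E_1\bar L_i\le d_i$. Since $|P_1-P_0|\ge P_1|\bar L_i|/2$, we also have $\mathbb E_1\bar L_i^2\le2d_i$. Using $(t-1)^+\le t^2/4$ and independence,
$$\mathbb E_1(\bar L-1)^+\le(\mathbb E_1\bar L)^++\tfrac14\operatorname{Var}_1\bar L\le\tfrac32\sum_id_i.$$
Concavity gives $G(1)d_i\le U(X_i)$. Moreover,
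$$(L_S-1)^+\le(\bar L-1)^++\sum_i(L_i-1)^+.$$
Since $R_1$ is subadditive, and $P_1\le2(P_1-P_0)$ where $L_i>1$,
$$W_1(S)\le G(1)\,\mathbb E_1(\bar L-1)^++\sum_i\mathbb E_1R_1((L_i-1)^+)\le\sum_i\big[\tfrac32U(X_i)+2W_1(X_i)\big].$$
The symmetric bound holds for $W_0$. Adding the three bounds proves the lemma. ∎

**Lemma A.3.** *If $\gamma>0$, then for every prior there is an admissible pair of concave functions with*
$$\tfrac12(1-e^{-h})G_y(h)\le F_y(h)\le\tfrac{12}{\gamma}(1-e^{-h})G_y(h)\qquad(h\ge0).\tag{4}$$

*Proof.* The measure $\nu$ has no atoms. Indeed, an atom of mass $c$ at $u$ would give $g_1(u-t)\ge\gamma c/t$ for almost every $t>0$, contradicting local integrability.

The absolutely continuous parts of $\mu_1$ and $\mu_0$ have densities $k_1(t)=\pi_1g_1(z+t)$ and $k_0(t)=\pi_0g_0(z-t)$. Taking infima over regular points, set
$$n_y(s)=\min\Big\{\inf_{0<t\le s}k_y(t),\ \inf_{0<t\le s\wedge1}k_{1-y}(t)\Big\},\qquad G_y(h)=\int_0^hn_y(s)\,ds.$$
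The $n_y$ are nonincreasing, agree on $(0,1]$, and satisfy $n_y\le k_y$ almost everywhere. Hence the $G_y$ are finite, concave and admissible. By Chebyshev's integral inequality and concavity of $s\mapsto1-e^{s-h}$,
$$F_y(h)\ge\int_0^h(1-e^{s-h})\,n_y(s)\,ds\ge\tfrac12(1-e^{-h})G_y(h).$$

For the upper bound, Definition 2 at $z+t$, with $0<t\le s$, gives $\gamma\mu_1((s,2s])\le2s\,k_1(t)$. At $z-t$, with $0<t\le s\wedge1$, it gives
$$\gamma\mu_1((s,2s])\le3s\,\pi_1g_1(z-t)=3s\,e^tk_0(t).$$
By symmetry, $\gamma\mu_y((s,2s])\le3e\,s\,n_y(s)$ for both labels. Fubini's theorem now yields
$$(\log2)\,\mu_y([0,h])\le\int_0^h\mu_y((s,2s])\,\frac{ds}s\le\frac{3e}\gamma G_y(h).$$
Finally, $F_y(h)\le(1-e^{-h})\mu_y([0,h])$ and $3e/\log2<12$. ∎

## B Missing Proofs

### Proof of Theorem 1 and Corollary 9

Suppose $\beta>0$. Let $K(x_0,x_1)=(x_0+x_1)\,\kappa(x_1/(x_0+x_1))$, and define $\hat K$ from $\hat\kappa$ in the same way. Fix the class-conditional laws of $X_i$, and put $D_y(s)=\sum_x(P_y(x)-e^sP_{1-y}(x))^+$. Since $\nu$ has density $g_1$, equation (3) expresses the utility of $X_i$ at prior $\pi$ as
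$$v(\pi)=\int_0^\infty\big[D_1(s)K(e^{-s}\pi_0,\pi_1)+D_0(s)K(\pi_0,e^{-s}\pi_1)\big]\,ds.$$
Replacing $K$ by $\hat K$ gives a function $\hat v$ with $\beta\hat v\le v\le\hat v$. It is concave and homogeneous, hence superadditive. With $\pi^x_y=\Pr(Y=y,A'=x)$,
$$f(X_i\mid A')=\sum_xv(\pi^x)\le\hat v(\pi)\le f(X_i)/\beta.$$

Conversely, suppose the inequality holds for $A=\emptyset$ with some $b>0$. Any finite convex combination $p=\sum_j\theta_jp_j$ is realized by a modality that produces posterior $p_j$ with probability $\theta_j$. Take this modality as $A'$, and let $X_i$ be a $\delta$-bit. Its utility $v_\delta$, as a function of $\Pr(Y=1)$, then satisfies
$$v_\delta(p)\ge b\sum_j\theta_jv_\delta(p_j).\tag{5}$$

Fix a regular $p$. Any $p'\in(0,1)$ can occur in (5) with weight $\min(p,1-p)$. By Lemma A.1, $v_\delta(p')=O(\delta^2)$ uniformly in $p'$. On the other hand, if $z'$ is the logit of $p'$, then (3) gives
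$$v_\delta(p')\ge\tfrac12(1-e^{-\delta/2})\,p'\,[\ell_1(z')-\ell_1(z'+\delta/2)].$$
So $\ell_1$ is locally Lipschitz.

Now take all points in (5) regular, divide by $\delta^2/2$, and let $\delta\to0$. This gives $\kappa\ge b\hat\kappa$, so $b\le\beta$. Finally, $\beta=1$ means that $\ell_1$ is locally Lipschitz and $\kappa$ agrees with a concave, hence continuous, function. This is the stated criterion. The converse used only $A=\emptyset$, so Corollary 9 follows as well. ∎

### Proof of Proposition 2

Telescoping and Theorem 1 give (1) with $\lambda=\beta$. If $\gamma>0$, then (3), (4) and Lemma A.2 give
$$f(S)\le\frac{12}\gamma J(S)\le\frac{60}\gamma\sum_iJ(X_i)\le\frac{120}\gamma\sum_if(X_i).\qquad∎$$

### Proof of Theorem 3

The lower bound follows from Proposition 2. For the upper bound, fix a regular $z$ and $h>0$ with $\Delta=\ell_1(z)-\ell_1(z+h)>0$. Use the prior with logit $z$, and choose $\sigma>0$ with $\sigma^2/2+\sigma=2h$. Then $\sigma^2\le4h(h\wedge1)$.

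Take $q$ $\delta$-bits with $\delta=\sigma/\sqrt q$. Given $Y=1$, their total log-likelihood ratio converges to $N(\sigma^2/2,\sigma^2)$ as $q\to\infty$. It therefore exceeds $2h$ with limiting probability greater than $0.1586$. On that event, $F_1(L)\ge(1-e^{-h})\pi_1\Delta$. Since $0.1586(1-1/e)>0.1$, the joint utility of the bits is eventually at least
$$\tfrac1{10}(h\wedge1)\,\pi_1\Delta.$$

Add $q$ *decoys*. Each independently reveals $Y$ with probability $\eta$ and is otherwise blank. Choose $\eta$ so that $\eta\Phi(\pi)=f(\text{one bit})+q^{-2}$, which is possible for large $q$. After $j$ decoys have been selected, another decoy gains $(1-\eta)^j\eta\Phi(\pi)$, while a bit gains $(1-\eta)^jf(\text{one bit})$. Greedy therefore selects only decoys. By Lemma A.1, its utility is at most
$$q\eta\Phi(\pi)=\kappa\sigma^2/2+o(1)\le2h(h\wedge1)\,\pi_1g_1(z)+o(1).$$
Consequently,
$$\rho\le\frac{20\,h\,g_1(z)}{\ell_1(z)-\ell_1(z+h)}.\tag{6}$$
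The symmetric bound holds for $\ell_0$. Taking the infimum gives $\rho\le20\gamma$ when $\gamma<1$, and the case $\gamma=1$ is trivial. ∎

### Proof of Corollary 4

Convexity makes $\kappa(p)/p$ nonincreasing and $\kappa(p)/(1-p)$ nondecreasing. Hence
$$\kappa(p')\le\kappa(p)\Big(\frac{p'}p+\frac{1-p'}{1-p}\Big).$$
The right side is affine in $p'$, so $\hat\kappa(p)\le2\kappa(p)$. Thus $\beta\ge1/2$, and Proposition 2 applies.

Now suppose $\gamma>0$, and choose $u$ with $c=\nu((u-1,u])>0$. For regular $z<u-1$ we have $g_1(z)\ge\gamma c/(u-z)$. This is not integrable at $-\infty$, so $\ell_1$ is unbounded. The same argument applies to $\ell_0$. A bound on $\ell$, however, bounds the slope of $\Phi(1,\cdot)$ and hence $\ell_1$. ∎

### Proof of Proposition 5

Keep $z,h,\sigma,\delta$ from the proof of Theorem 3. Fix $\theta>0$ and let $k=q^3$. At a uniformly random set of $q$ positions, plant modalities that each consist of a $\delta$-bit and an independent decoy of rate $\eta_0=\theta/(q\Phi(\pi))$. All other modalities are decoys of rate $\eta=(\theta+\kappa\sigma^2/2)/(q\Phi(\pi))$.

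A set with $i$ planted and $j$ other modalities has optimal risk
$$(1-\eta)^j(1-\eta_0)^i\,[\Phi(\pi)-f(i\text{ bits})].$$
Fix an integer $r$. By Lemma A.1, if $A$ contains at most $r$ planted modalities, every marginal gain at $A$ equals
$$(1+o(1))\,(1-\eta)^{|A|}\,\eta\Phi(\pi),$$
uniformly in $A$. For large $q$, the oracle may answer all such queries with $(1-\eta)^{|A|}\eta\Phi(\pi)$.

Fix the algorithm's random choices and run it on these answers. Its queries and output are then independent of the planted positions. Each of these sets contains more than $r$ planted modalities with probability at most $(q^2/k)^{r+1}=q^{-r-1}$. For a sufficiently large constant $r$, a union bound shows that this happens for none of them, with probability $1-o(1)$.

The expected utility of the output is therefore at most $\theta+\kappa\sigma^2/2+o(1)$. The optimum is at least the utility of $q$ bits. Letting $\theta\to0$ gives the bound (6) for this algorithm, and we conclude as before. ∎

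### Proof of Proposition 6

We first bound the change in optimal risk between joint laws $P,Q$ at total variation distance $t$. Write $P=M+d$, where $M=P\wedge Q$. For each input value, subadditivity of $\Phi$ in each coordinate gives
$$\Phi(M_0+d_0,M_1+d_1)\le\Phi(M_0,M_1)+\Phi(M_0,d_1)+\Phi(d_0,M_1+d_1).$$
Sum over input values, using monotonicity and superadditivity of $\Phi$. By symmetry, the two risks differ by at most $\omega(t)$.

Let $O$ be optimal. Let $Q$ make the block $S_i$ and the individual modalities of $O\setminus S_i$ conditionally independent, while preserving their separate joint laws with $Y$. The chain rule and Assumption 1 give $D_{\rm KL}(P\|Q)\le q\epsilon$. On $(Y,S_i,X_j)$ the divergence is at most $\epsilon$. Apply Proposition 2 under $Q$, together with Pinsker's inequality:
$$\lambda\,[\mathrm{OPT}-f(S_i)]\le\omega(\sqrt{q\epsilon})+q\,[f(S_{i+1})-f(S_i)+\omega(\sqrt\epsilon)].$$
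Concavity gives $\omega(\sqrt{q\epsilon})\le q\,\omega(\sqrt\epsilon)$. Hence
$$\mathrm{OPT}-f(S_{i+1})\le(1-\lambda/q)\,[\mathrm{OPT}-f(S_i)]+2\omega(\sqrt\epsilon).$$
Iterating $q$ times proves the claim. ∎

### Proof of Theorem 7

A binary instance for $\Phi_{x,T}$ embeds into $m$ classes. Take the prior proportional to $(\pi_1x_T,\pi_0x_{T^c})$, and let the modalities depend only on whether $Y\in T$. This multiplies the utility by a positive constant, so the upper bound follows from Theorem 3.

For the lower bound, assume $\gamma>0$ and fix a positive prior $\pi$. With $w\pi$ the coordinatewise product, let
$$B(w)=\sum_yw_y\pi_y\,\partial_y\Phi(\pi)-\Phi(w\pi).$$
Then $B$ is nonnegative and homogeneous, and $f(S)=\sum_xB\big((P_y(x))_y\big)$. Both $B$ and $\nabla B$ vanish at constant vectors. By Assumption 2, each $\partial_yB$ is nonincreasing in the other coordinates, so
$$B(u\wedge v)+B(u\vee v)\le B(u)+B(v).\tag{7}$$
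Taking $v$ constant shows that clipping the coordinates to an interval cannot increase $B$.

**Step 1: reduction to pairs.** Let $B_{yy'}(a,b)=\min\{B(w):w_y=a,\ w_{y'}=b\}$. By clipping, the minimum is attained with all coordinates between $a$ and $b$.

Given $w$, let $v^{yy'}$ attain $B_{yy'}(w_y,w_{y'})$. Then $w=\bigvee_y\bigwedge_{y'\ne y}v^{yy'}$. By (7) and nonnegativity, $B(w)\le\sum_{y\ne y'}B(v^{yy'})$. Thus $f_{yy'}(S)=\sum_xB_{yy'}(P_y(x),P_{y'}(x))$ satisfies
$$\max_{y\ne y'}f_{yy'}\le f\le\sum_{y\ne y'}f_{yy'}.\tag{8}$$

Fix a pair. Its utility $f_{yy'}$ has the form (3), with $F(h)=B_{yy'}(1,e^{-h})$ and the mirror function $B_{yy'}(e^{-h},1)$. Both are nondecreasing, by clipping. We construct an admissible pair comparable to them.

For a minimizer $w\in[e^{-h},1]^m$ defining $F(h)$, the sorted values $\log w_j$ have a consecutive gap of length $d\in[h/m,h]$. The set $T$ of coordinates above this gap contains $y$ but not $y'$.

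**Step 2: small $h$.** For any $T$ containing $y$ but not $y'$, the functions $B(\mathbf 1_T+e^{-h}\mathbf 1_{T^c})$ and $B(e^{-h}\mathbf 1_T+\mathbf 1_{T^c})$ are $F_1$ and $F_0$ for the risk $2\Phi_{\pi,T}$ at the uniform prior. Let $(G_0^T,G_1^T)$ be the pair from Lemma A.3, or zero if the restriction is trivial. Set
$$G=\frac1{6m^2}\min_TG_1^T\ \text{ on }[0,1],\qquad M=\frac{72m^2}\gamma.$$
For $h\le1$, clipping a minimizer to the endpoints of its gap gives
$$F(h)\ge\frac1{2e}(1-e^{-d})\,G_1^T(d)\ge(1-e^{-h})\,G(h),$$
where the last step uses concavity and $d\ge h/m$. Using two-valued vectors as candidates in the minimum, (4) also gives
$$F(h)\le M(1-e^{-h})G(h)\quad(h\le1),\qquad F(h)\le MhG(1)\quad(h\ge1).\tag{9}$$
The mirror function obeys the same bounds with the same $G$.

**Step 3: large $h$.** We claim that
$$F(H)\le M\,\frac Hh\,F(h)\qquad(1\le h\le H).\tag{10}$$
Take a minimizer $w$ for $F(h)$, with its gap $d$ and set $T$. Put
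$$w^s=(w_T,e^{-s}w_{T^c}),\qquad\phi(s)=B(w^s),\qquad A(s)=\sum_{j\in T}w_j\,\partial_jB(w^s).$$
Euler's identity gives $A=\phi+\phi'$. Also, $A$ equals a constant minus the function $\ell_1$ of $\Phi_{w\pi,T}$, so it is nondecreasing.

We check that $A(-d)\ge0$. Put $u=w^{-d}$ and $c=\min_Tw$. Then $u\ge c$ on $T$ and $u\le c$ off $T$. Monotonicity of the partial derivatives and Euler's identity give
$$A(-d)\ge\sum_{j\in T}u_j\,\partial_jB(u\vee c)=B(u\vee c)-c\sum_{j\notin T}\partial_jB(u\vee c)\ge0.$$
The last step uses $\partial_jB(u\vee c)\le\partial_jB(c\mathbf 1)=0$ for $j\notin T$. Since $d\ge1/m$, it follows that
$$F(h)=\phi(0)\ge\int_{-d}^0e^sA(s)\,ds\ge(1-e^{-d/2})A(-d/2)\ge\frac{A(-d/2)}{3m}.$$

Let $t=H-h$. For regular $s\in(-d,-d/2)$, Definition 2 gives $\gamma[A(t)-A(-d/2)]\le HA'(s)$. Averaging over $s$ and using $A(-d)\ge0$,
$$A(t)\le\Big(1+\frac{2H}{\gamma d}\Big)A(-d/2)\le\frac{9m^2H}{\gamma h}F(h).$$
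Finally,
$$F(H)\le\phi(t)=e^{-t}\phi(0)+\int_0^te^{s-t}A(s)\,ds\le F(h)+A(t),$$
which proves (10).

**Step 4: conclusion.** Extend $G$ by
$$G_1(1+t)=G(1)+\min\Big\{G(1)t,\ \inf_{h\ge1}F(h)(1+t/h)\Big\},$$
and define $G_0$ likewise from the mirror function. This pair is admissible.

Let $H\ge1$. Taking $h=H$ and using $G(1)\le2F(1)$ gives $G_1(H)\le4F(H)$. In the other direction, (9), (10) and monotonicity of $F$ give $F(H)\le MG_1(H)$. Together with Step 2, for all $h\ge0$,
$$\tfrac14(1-e^{-h})G_1(h)\le F(h)\le2M(1-e^{-h})G_1(h),$$
and similarly for the mirror function. Lemma A.2 now gives $f_{yy'}(S)\le40M\sum_if_{yy'}(X_i)$. By (8),
$$f(S)\le\frac{2880\,m^4}{\gamma}\sum_if(X_i).$$
This proves (1) with the required constant. ∎

### Proof of Corollary 8

If every restriction $\Phi_{x,T}$ were trivial, $\Phi$ would be additive across every partition of the classes. It would then be linear, and the loss would be trivial. A bounded loss therefore has a nontrivial bounded restriction. By the proof of Corollary 4, $\gamma=0$.

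For the second claim, $0\le x_y\partial_y\Phi(x)\le\Phi(x)$ shows that $\partial_y\Phi$ stays bounded as $z_{y'}\to-\infty$, for $y'\ne y$. A convex function with this property is nondecreasing in $z_{y'}$, so Assumption 2 holds. Every restriction has convex $\ell_0$ and $\ell_1$, so $\gamma=1$. Theorem 7 completes the proof. ∎
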